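# Too Sharp to Follow: A Loss Floor for Gradient Descent on SAD Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kranz, Gallon, Dereich and Jentzen proved that a well-initialized gradient flow fits a polynomial target with loss tending to zero while the network parameters diverge. We ask how much of this accuracy survives at a non-vanishing learning rate $\eta$. For logistic and tanh networks of any width and depth on generic data, we prove that the Hessian grows at least like a negative power of the loss. We deduce that gradient descent and SGD, with an arbitrarily small random variation of the step size, spend most of their time above a loss floor $c\eta^\alpha$. Almost surely, their loss does not tend to zero. For softplus, swish and Mish, the loss of SGD cannot tend to zero unless the parameters exceed every exponential bound. The proof has two parts. One bounds the time-averaged sharpness of gradient descent on any definable loss, without assuming convergence. The other is a lower bound on the sensitivity of deep networks, obtained from transseries and Ax's theorem.

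## 1 Introduction

Gradient flow is the standard model of neural network training at small learning rates. Kranz, Gallon, Dereich and Jentzen [1] studied it for *sublinear analytic definable* (SAD) activations and polynomial targets of degree at least two. For a large enough architecture and dataset, the loss has infimum zero and no minimizer. Every flow that starts below a certain loss level diverges, and its loss tends to zero [1, Corollary 3.6].

The authors of [1] expect gradient descent to behave similarly. There is a precedent: in separable logistic regression the optimum also lies at infinity, and SGD with a fixed learning rate drives the loss to zero [17]. However, a discretization need not track an unbounded trajectory forever. This leads to our question:

> Does the learning rate limit the accuracy with which a SAD network can learn a polynomial?

### 1.1 Contributions

We show that it does. Our main result is a **loss floor** (Corollary 3.4). For logistic and tanh networks, the fraction of time that gradient descent or SGD spends below the loss level $\varepsilon\eta^\alpha$ is $O(1/\log(1/\varepsilon))$. The step sizes are drawn from $[\eta,(1+\rho)\eta]$, where $\rho>0$ is arbitrarily small, and no noise is added to the gradients. The initialization may have any density, including one concentrated where the flow succeeds.

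Two independent results combine to give this.

- **Gradient descent cannot stay sharp** (Theorem 2.2). On a definable loss, the geometric time average of the Hessian norm is $O(1/\eta)$, up to a factor that measures exponential growth of the parameters. The iterates may oscillate, behave chaotically or diverge. For networks with bounded SAD activations the extra factor is bounded, whatever the labels are.
- **Accurate networks are sharp** (Theorems 3.2 and 3.3). A network whose derivatives with respect to its biases are at most $S$ has error at least $(2+S)^{-\alpha}$. The weights are unrestricted, so saturated neurons and cancellations between huge terms are allowed.

It follows that generalized smoothness, proposed in [1, Section 1.3] as a route to discrete time, fails along every flow of a logistic or tanh network whose loss tends to zero (Corollary 3.5). The SAD axioms alone do not force sharpness: arctan networks can approach zero loss with bounded Hessian (Example 4.2).

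Section 2 treats general definable losses and Section 3 treats polynomial targets. Section 4 contains examples and Section 5 concludes. The longer proofs are in the Appendix.

### 1.2 Related work

The closest work is that of Martinelli et al. [15]. They study channels to infinity along which neurons merge, compute that the sharpness grows along them, and observe that gradient descent stalls there. That mechanism is theirs. We prove that for polynomial targets *every* route to zero loss is sharp, and that the dynamics cannot get around this by oscillating.

Nacson et al. [16] showed that linearly stable shallow ReLU networks cannot approximate certain functions. There, a second hidden layer removes the obstruction, whereas ours holds at every depth. Upper bounds on the weights needed to approximate polynomials are given in [9].

The relation between sharpness and $2/\eta$ is documented in [8, 20]. Ahn, Zhang and Sra [2] and Bolte, Le and Pauwels [6] prove the bound $2/\eta$ at the limit of a generic *convergent* trajectory. Such results do not apply here, since a trajectory whose loss tends to zero has no accumulation point. Our comparison of volume expansion with the number of preimages follows the idea of Ruelle's folding entropy [18]. Densities are tracked along injective gradient descent maps in [7].

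The use of transseries to prove that a function cannot be expressed in a given form goes back to [12]. Our dimension count for datasets adapts [1, Lemma C.4].

### 1.3 Limitations and outlook

For an exactly constant step size we prove less: the loss can tend to zero only if Hessian eigenvalues come arbitrarily close to $1/\eta$ (Remark 3.6). For softplus, swish and Mish, the dynamical result concerns SGD only, and with several hidden layers it does not exclude superexponential growth of the parameters. GELU is not covered. We use the squared loss throughout. The constants in the loss floor are not explicit, and they depend on the architecture and the data.

## 2 A sharpness bound for definable gradient descent

*Definable* means definable in an o-minimal structure on the real field [10]. Matrix norms are operator norms.

**Definition 2.1 (Gradient descent with jitter).** Let $\mathcal L_1,\dots,\mathcal L_r\colon\mathbb R^d\to\mathbb R$ be $C^2$, let $\eta>0$ and let $\rho\in(0,1]$. We consider
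$$\theta_{k+1}=\theta_k-\eta\,\xi_k\nabla\mathcal L_{B_k}(\theta_k).$$
Here $\theta_0$ has a density, each $\xi_k$ is uniform on $[1,1+\rho]$, and $B=(B_k)$ is a random sequence of indices. The variables $B,\theta_0,\xi_0,\xi_1,\dots$ are independent. We write
$$H_k=\nabla^2\mathcal L_{B_k}(\theta_k),\qquad \Gamma=\limsup_{k\to\infty}\tfrac1k\log(1+\|\theta_k\|).$$

**Theorem 2.2 (Time-averaged sharpness).** Suppose that the $\mathcal L_i$ are definable. There is an integer $M$, depending only on these functions, such that for every $\eta$ and $\rho$, almost surely for all large $K$,
$$\prod_{k<K}\bigl(1+\eta\|H_k\|\bigr)\le\bigl(2M(160/\rho)^d\bigr)^K(1+\|\theta_K\|)^{d+1}.$$

*Proof.* See Appendix A. ∎

Let $\mathcal N_\theta\colon\mathbb R^m\to\mathbb R^{m'}$ be the response of a fully connected network as in [1, Definition 2.5]. It has activation $\psi$, at least one hidden layer, an affine output layer and $d$ parameters. Given data $(x_i,y_i)_{i\le n}$, put
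$$\ell_i(\theta)=\|\mathcal N_\theta(x_i)-y_i\|^2,\qquad \mathcal L=\frac1n\sum_{i=1}^n\ell_i .$$
By **GD** we mean Definition 2.1 for the single function $\mathcal L$. By **SGD** we mean Definition 2.1 for the minibatch averages of the $\ell_i$, where each step draws a fixed number $b\geq1$ of indices uniformly and independently, with replacement.

**Corollary 2.3 (Bounded activations).** Let $\psi$ be a bounded SAD activation, and fix arbitrary data and $\rho$. There is a constant $C$ such that for every $\eta\in(0,1]$, both GD and SGD almost surely satisfy
$$\Gamma\le C\qquad\text{and}\qquad\limsup_{K\to\infty}\Bigl(\prod_{k<K}\|H_k\|\Bigr)^{1/K}\le\frac C\eta .$$

*Proof.* The derivative $\psi'$ is bounded [1, Lemma C.1]. Let $u_j(k)$ be one plus the norm of the parameters of layer $j$ at step $k$, and let $q$ be the output layer. The residuals are $O(u_q)$, so backpropagation gives
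$$u_q(k+1)\le C_1u_q(k),\qquad u_j(k+1)\le u_j(k)+C_1u_q(k)\prod_{i>j}u_i(k)\quad(j<q).$$
By downward induction on $j$, each $u_j$ grows at most exponentially, at a rate independent of $\theta_0$ and $\eta$. This bounds $\Gamma$, and Theorem 2.2 gives the second claim. ∎

## 3 A loss floor for polynomial target functions

In this section $f\colon\mathbb R^m\to\mathbb R^{m'}$ is a polynomial of degree at least two, the labels are $y_i=f(x_i)$, and the architecture is arbitrary. The activation is the logistic, tanh, softplus, swish or Mish function:
$$\frac1{1+e^{-z}},\qquad \tanh z,\qquad \log(1+e^z),\qquad \frac z{1+e^{-\beta z}}\ \ (\beta>0),\qquad z\tanh\log(1+e^z).$$
All five are definable in the o-minimal structure $\mathbb R_{\exp}$ [19].

**Definition 3.1 (Bias sensitivity).** Let $b_j$ be the bias of neuron $j$, and put
$$\sigma_\theta(x)=\max_j\|\partial_{b_j}\mathcal N_\theta(x)\|.$$
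For logistic and tanh, $j$ ranges over the last hidden layer only. For the other three activations, it ranges over all hidden neurons.

The technical core of the paper is the following inequality.

**Theorem 3.2 (Accuracy requires sensitivity).** For every ball $U\subseteq\mathbb R^m$ there is $\alpha>0$ such that for all $\theta\in\mathbb R^d$,
$$\sup_U\|\mathcal N_\theta-f\|\ge\Bigl(2+\sup_U\sigma_\theta\Bigr)^{-\alpha}.$$

*Proof.* See Appendix B. ∎

A generic finite dataset already detects this inequality.

**Theorem 3.3 (Small loss requires a large Hessian).** Let $N=d+3$. There is a conull dense open set $\mathcal D\subseteq(\mathbb R^m)^N$ with the following property. For each dataset with $n\ge N$ and $(x_1,\dots,x_N)\in\mathcal D$, there are $c,\alpha>0$ such that for all $\theta$:

1. $\mathcal L(\theta)\ge c\,\bigl(1+\max_i\|\nabla^2\ell_i(\theta)\|\bigr)^{-\alpha}$;
2. if $\psi$ is logistic or tanh, then $\mathcal L(\theta)\ge c\,\bigl(1+\|\nabla^2\mathcal L(\theta)\|\bigr)^{-\alpha}$.

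*Proof.* See Appendix C. ∎

Fix such a dataset and its exponent $\alpha$. Combining Theorems 2.2 and 3.3 gives our main result.

**Corollary 3.4 (Loss floor).** Fix $\rho\in(0,1]$. Consider SGD with any of the five activations, or GD with logistic or tanh. There is a constant $C$ such that for all $\eta\in(0,1]$ and $\varepsilon\in(0,1)$, almost surely
$$\limsup_{K\to\infty}\frac{\#\{k<K:\mathcal L(\theta_k)\le\varepsilon\eta^\alpha\}}K\le\frac{C(1+\Gamma)}{\log(1/\varepsilon)}.\tag{1}$$
In particular, the following hold almost surely.

1. For logistic and tanh, the factor $1+\Gamma$ can be omitted. Hence $\limsup_k\mathcal L(\theta_k)\ge c'\eta^\alpha$, with $c'>0$ independent of $\eta$ and of the initialization.
2. For the other activations, $\mathcal L(\theta_k)\to0$ implies $\Gamma=\infty$. With one hidden layer, $\mathcal L(\theta_k)\not\to0$.

*Proof.* We may assume $c\le1/2$ in Theorem 3.3. We may also assume $\varepsilon\le c^2$, because (1) is trivial for larger $\varepsilon$ once $C$ is large. Let $I_k$ be the indicator of $\mathcal L(\theta_k)\le\varepsilon\eta^\alpha$.

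For GD put $J_k=1$ and $\pi=1$. For SGD, let $i_k$ be the first index maximizing $\|\nabla^2\ell_i(\theta_k)\|$, and let $J_k$ indicate that the batch at step $k$ is $(i_k,\dots,i_k)$. Given the past, this has probability $\pi=n^{-b}$.

If $I_kJ_k=1$, then Theorem 3.3 gives
$$1+\eta\|H_k\|\ge\eta(1+\|H_k\|)\ge(c/\varepsilon)^{1/\alpha}\ge\varepsilon^{-1/(2\alpha)}.$$
Theorem 2.2 therefore yields
$$\frac{\log(1/\varepsilon)}{2\alpha}\,\limsup_{K\to\infty}\frac1K\sum_{k<K}I_kJ_k\le\log\bigl(2M(160/\rho)^d\bigr)+(d+1)\Gamma .$$
The sum $\sum_{k<K}I_k(J_k-\pi)$ is a martingale with bounded increments, so it is $o(K)$ almost surely. This proves (1).

Item 1 follows from Corollary 2.3, by choosing $\varepsilon$ so that the right side of (1) is below one. If the loss tends to zero, then the left side of (1) equals one for every $\varepsilon$, which forces $\Gamma=\infty$. With one hidden layer we have $\|\nabla\ell_i(\theta)\|\le C_1\sqrt{\mathcal L(\theta)}\,(1+\|\theta\|)$, so a bounded loss gives $\Gamma<\infty$. ∎

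For large architectures, gradient flow has loss tending to zero from a non-empty open set of initializations [1, Theorems 2.8 and 3.5]. Corollary 3.4 applies to initializations drawn from that same set.

**Corollary 3.5 (No generalized smoothness).** Let $\psi$ be logistic or tanh, and let $\Theta$ be a gradient flow with $\mathcal L(\Theta(t))\to0$. Then no non-decreasing $\varphi\colon[0,\infty)\to[0,\infty)$ satisfies the condition $\|\nabla^2\mathcal L\|\le\varphi(\|\nabla\mathcal L\|)$ of [13, 21] along $\Theta$.

*Proof.* The Hessian norm tends to infinity by Theorem 3.3. The gradient norm is square integrable in time, so its lower limit is zero. ∎

**Remark 3.6 (Constant step size).** Consider full-batch descent for logistic or tanh with $\xi_k\equiv1$ and $\eta\le1$. For almost every $\theta_0$,
$$\mathcal L(\theta_k)\to0\quad\Longrightarrow\quad\inf_k\operatorname{dist}(1/\eta,\operatorname{spec}H_k)=0.$$
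Indeed, if the loss tends to zero and the infimum is positive, then $|\det(I-\eta H_k)|\to\infty$ by Theorem 3.3. This contradicts inequality (A.1) below together with $\Gamma<\infty$, and neither of these uses the jitter.

## 4 Examples

The first two examples use the target $x^2$, two hidden neurons and any fixed dataset.

**Example 4.1 (A power law is the right form).** The networks
$$\frac{\tanh(1+hx)+\tanh(1-hx)-2\tanh1}{h^2\tanh''(1)}=x^2+O(h^2)$$
have $\mathcal L=O(h^4)$ and $\|\nabla^2\mathcal L\|=O(h^{-4})$ as $h\to0$. So the loss can decay like a power of the sharpness, and here $\alpha\ge1$ in Theorem 3.3.

**Example 4.2 (The SAD axioms are not enough).** The function $\arctan$ is SAD. From $\arctan z=\pi/2-1/z+O(z^{-3})$ we get
$$-\frac{\arctan\bigl(h^{-3}(1+hx)\bigr)+\arctan\bigl(h^{-3}(1-hx)\bigr)-2\arctan(h^{-3})}{2h^5}=x^2+O(h^2).$$
The output weights have order $h^{-5}$, while $\psi'$ and $\psi''$ are $O(h^6)$ at the preactivations. Hence all first and second parameter derivatives of the response stay bounded. The loss tends to zero with bounded Hessian.

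**Example 4.3 (The role of the jitter).** Let $\mathcal L\colon\mathbb R\to\mathbb R$ be a quartic with $\mathcal L'(\pm1)=\pm2$, $\mathcal L''(1)=1$ and $\mathcal L''(-1)=S$. With constant step size $1$, the cycle $\{1,-1\}$ has multiplier zero, so it attracts an open set. Its average sharpness is unbounded as $S\to\infty$, although Appendix A gives $M\le3$. Thus, without jitter, no bound in terms of $M$ and $d$ holds.

## 5 Conclusion

For logistic and tanh networks, every route to a polynomial target becomes sharp at least at a power rate (Theorem 3.3), and gradient descent with jitter cannot remain in sharp regions (Theorem 2.2). The asymptotic optimality of gradient flow is therefore lost at arbitrarily small learning rates (Corollary 3.4). Example 4.2 shows that the existence of a flat route depends on the tails of the activation. It remains open whether gradient descent can find such a route when one exists.

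## References

1. J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. NeurIPS 2025. arXiv:2505.09572.
2. K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML 2022.
3. M. Aschenbrenner, L. van den Dries. Analytic Hardy fields. arXiv:2311.07352.
4. M. Aschenbrenner, L. van den Dries, J. van der Hoeven. *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton, 2017.
5. J. Ax. On Schanuel's conjectures. Ann. of Math. 93 (1971).
6. J. Bolte, Q.-T. Le, E. Pauwels. Convergence of optimizers implies eigenvalue filtering at equilibrium. TMLR 2026. arXiv:2510.09034.
7. E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525.
8. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.
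9. T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. Neural Networks 143 (2021).
10. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
11. L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Lisbon 2003*. Cuvillier, 2005.
12. L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. J. London Math. Soc. 56 (1997).
13. H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS 2023.
14. J.-M. Lion, P. Speissegger. A geometric proof of the definability of Hausdorff limits. Selecta Math. 10 (2004).
15. F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, J. Brea. Flat channels to infinity in neural loss landscapes. NeurIPS 2025. arXiv:2506.14951.
16. M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR 2023.
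17. M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. AISTATS 2019.
18. D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. J. Stat. Phys. 85 (1996).
19. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996).
20. L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS 2018.
21. J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR 2020.

# Appendix

## A Proof of Theorem 2.2

### Idea of proof

A definable gradient step folds parameter space a bounded number of times, which limits how fast its iterates can expand volume. A large Hessian eigenvalue does expand volume, unless another eigenvalue is very close to the inverse step size. The jitter makes that coincidence rare.

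*Proof of Theorem 2.2.* We condition on the sequence $B$.

**Upper bound on the Jacobian.** For an index $i$, a step size $h$ and a point $y\in\mathbb R^d$, consider
$$\{\theta:\ \theta-h\nabla\mathcal L_i(\theta)=y,\ \ \det(I-h\nabla^2\mathcal L_i(\theta))\ne0\}.$$
This set is definable and discrete, hence finite. By uniform finiteness [10, Chapter 3], its cardinality is at most some $M\geq 1$ independent of $i$, $h$ and $y$.

Fix the sequence $(\xi_k)$ and let $\Phi_K$ be the $C^1$ map $\theta_0\mapsto\theta_K$. Every point has at most $M^K$ preimages at which $D\Phi_K$ is invertible. For $w(y)=(1+\|y\|)^{-d-1}$, the area formula gives
$$\int|\det D\Phi_K|\;w\circ\Phi_K\le M^K\int w<\infty .$$
Hence $\sum_K(2M)^{-K}|\det D\Phi_K|\,w\circ\Phi_K$ is integrable, and so finite almost everywhere. For almost every $\theta_0$ and all large $K$ we obtain
$$\prod_{k<K}|\det(I-\eta\xi_kH_k)|\le(2M)^K(1+\|\theta_K\|)^{d+1}.\tag{A.1}$$

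**Lower bound on the Jacobian.** Let $\xi$ be uniform on $[1,1+\rho]$ and let $u\in\mathbb R$. The ratio $(1+|u|)/|1-\xi u|$ is at most $5/2$ if $|u|\le1/4$, and at most $5/|\xi-1/u|$ otherwise. Since $\mathbb E|\xi-a|^{-1/2}\le\sqrt{8/\rho}$ for every real $a$, we get
$$\mathbb E\left[\Bigl(\frac{1+|u|}{|1-\xi u|}\Bigr)^{1/2}\right]\le A:=\sqrt{40/\rho}.$$
Put
$$Q_k=\prod_\lambda\frac{1+\eta|\lambda|}{|1-\eta\xi_k\lambda|},$$
where $\lambda$ runs over the $d$ eigenvalues of $H_k$. The matrix $H_k$ is determined by $\theta_0,\xi_0,\dots,\xi_{k-1}$. By Hölder's inequality, the conditional expectation of $Q_k^{1/(2d)}$ given these variables is at most $A$. Thus $\mathbb E\prod_{k<K}Q_k^{1/(2d)}\le A^K$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $K$,
$$\prod_{k<K}Q_k\le(2A)^{2dK}=(160/\rho)^{dK}.$$
By Fubini's theorem, (A.1) also holds almost surely for all large $K$. Multiply the two inequalities and use $1+\eta\|H_k\|\le\prod_\lambda(1+\eta|\lambda|)$. ∎

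## B Proof of Theorem 3.2

### Idea of proof

If the theorem fails, there is a single network with transseries weights whose sensitivity is at most an infinite element $s$, and whose error is smaller than every power of $1/s$. We evaluate it at a generic real point $\tau$ of a line.

By Ax's theorem, $\tau$ is algebraically independent of the exponentials that occur in the coefficients. We can therefore differentiate in $\tau$ while holding these exponentials fixed. From this derivation we build a second-order operator $D$ that kills the input but not the target.

Each of the five activations is affine in $z$ once $e^{\beta z}$ is held fixed. As a result, $D$ obeys the first-order chain rule at every neuron, up to a negligible shift of the bias. Backpropagation then shows that $D$ nearly kills the output, which is a contradiction.

### Tools and notation

We use two known results.

**Transseries** ([12], [4, Appendix A]; for countability, [3, Section 5]). The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\mathbb R_{\exp}$. It is an ordered subfield of a Hahn field $\mathbb R((\mathfrak M))$ with divisible monomial group $\mathfrak M\subseteq\mathbb T$. Its elements have countable support, and their subseries lie in $\mathbb T$. The exponential of an element supported on monomials $>1$ is a monomial. For infinitesimal $\epsilon$, the elements $e^\epsilon$, $\log(1+\epsilon)$ and $(1+\epsilon)^q$ are the sums of their Taylor series.

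**Ax's theorem** [5, Theorem 3]. In a differential field of characteristic zero with constant field $C$, let $u_i\neq0$ and $u_i'=y_i'u_i$ for $1\le i\le\nu$, where $\nu\geq1$. If the $y_i$ are $\mathbb Q$-linearly independent modulo $C$, then $C(y,u)$ has transcendence degree at least $\nu+1$ over $C$.

**The activations.** Put $\beta=2$ for tanh and $\beta=1$ for logistic, softplus and Mish. For either choice of $\lambda=\pm\beta$ we can write
$$\psi(z)=A(t)+zB(t),\qquad t=e^{\lambda z}.\tag{B.1}$$
Here $A,B\in\mathbb Q(t)$ have no poles on $[0,1]$, except that $A(t)=\log(1+t)$ for softplus. The function $B$ is constant for logistic, tanh and softplus. We always choose $\lambda$ so that $t\le1$.

**Negligible elements.** Fix a monomial $s>1$. Let $\mathfrak M_0$ be the convex subgroup of $\mathfrak M$ generated by $s$, and choose a divisible complement $\mathfrak N$. Put $\mathbb F=\mathbb T\cap\mathbb R((\mathfrak M_0))$. Regrouping terms embeds $\mathbb T$ in $\mathbb H=\mathbb F((\mathfrak N))$. Define
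$$\mathcal O=\{a\in\mathbb H:|a|\le s^j\text{ for some }j\in\mathbb N\},\qquad \mathfrak o=\{a\in\mathbb H:|a|\le s^{-j}\text{ for all }j\in\mathbb N\}.$$
Then $\mathcal O=\mathbb F\oplus\mathfrak o$. Elements of $\mathfrak o$ are called *negligible*, a *unit* means a unit of $\mathcal O$, and $a\preccurlyeq a'$ means $a\in a'\mathcal O$.

If $y\in\mathbb F$ and $|y|\le j\log s$ for some $j$, then $e^y\in\mathbb F$. To see this, split $y$ into its purely infinite, real and infinitesimal parts. The exponential of the first is a monomial in $\mathfrak M_0$, and the exponentials of the other two lie in $\mathbb F$.

**Constants and a generic input.** Fix $\theta\in\mathbb T^d$, vectors $x_0,v\in\mathbb R^m$ and a real polynomial $p$ in one variable. Let $\operatorname{dcl}$ denote definable closure in the ordered exponential field $\mathbb T$, in its countable language. Supports are countable, so closing off in countably many steps gives a countable field $\Bbbk_0\subseteq\mathbb F$ and a countable divisible group $G_0\subseteq\mathfrak N$ such that:

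- $\Bbbk_0((G_0))$ contains $\log G_0$ and the entries of $\theta$;
- $\Bbbk_0$ contains $\beta$, the entries of $x_0$ and $v$, and the coefficients of $p$;
- $\operatorname{dcl}(\Bbbk_0)\cap\mathbb F=\Bbbk_0$.

Choose a real $\tau\in[0,1]\setminus\Bbbk_0$. Then $\tau\notin\operatorname{dcl}(\Bbbk_0)$. We evaluate the network at $x=x_0+\tau v$.

**Admissible groups.** Call a group $G=G_0\times g_1^{\mathbb Q}\times\dots\times g_r^{\mathbb Q}\subseteq\mathbb T^{>0}$ *admissible* if its only unit is $1$. Write $G_i$ for the subgroup formed with $g_1,\dots,g_i$. The leading-monomial map $G\to\mathfrak N$ is then injective and order preserving.

Write $g_i=c_i\mathfrak n_i(1+\epsilon_i)$ with $c_i\in\mathbb F$, $\mathfrak n_i\in\mathfrak N$ and $\epsilon_i\in\mathfrak o$. The support of any $g\in G$ lies in its leading monomial times the fixed monoid generated by the supports of the $\epsilon_i$. By Neumann's lemma, every formal Hahn series $\sum c_gg$ with coefficients in a subfield $\Bbbk\subseteq\mathbb F$ is therefore summable in $\mathbb H$.

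This identifies $\Bbbk((G))$ with a subfield of $\mathbb H$, compatibly with infinite sums. A series in this subfield lies in $\mathcal O$ exactly when all its $g$ are $\le1$, and in $\mathfrak o$ exactly when they are all $<1$.

**Lemma B.1.** There are an admissible group $G$ and elements $y_1,\dots,y_l$ such that $\Bbbk=\Bbbk_0(\tau,y_i,e^{y_i}:i\le l)$ is contained in $\mathbb F$, and the following hold for $\mathcal K=\Bbbk((G))$.

1. $\log g_i\in\Bbbk((G_{i-1}))$ for each $i$.
2. Each index $i$ is an *exponential step*, meaning $y_i\in\Bbbk_{<i}:=\Bbbk_0(\tau,y_j,e^{y_j}:j<i)$, or a *logarithmic step*, meaning $e^{y_i}=1+e^{y_{i-1}}$.
3. For every hidden preactivation $z$, both $z$ and $\psi(z)$ lie in $\mathcal K$, and
$$t=e^{\lambda z}=g\,e^y e^\epsilon\qquad\text{with }g\in G,\quad y\in\{0,y_1,\dots,y_l\},\quad\epsilon\in\mathcal K\cap\mathfrak o.$$
If $\psi$ is softplus and $g=1$, then $\log(1+e^y)$ is one of the $y_i$.

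*Proof.* Start with $\Bbbk_0(\tau)$ and $G_0$, and process the neurons in order. The current preactivation $z$ lies in the current $\mathcal K\cap\mathbb T$.

Suppose that $t/g$ is not a unit for any $g\in G$. Since $G$ is divisible, $G\times t^{\mathbb Q}$ is admissible. Adjoin $t$ as the next $g_i$, and take $y=\epsilon=0$.

Suppose instead that $t/g$ is a unit. Then $\lambda z-\log g$ lies in $\mathcal K$ and is bounded by a multiple of $\log s$. Write it as $y+\epsilon$ with $y\in\Bbbk$ and $\epsilon\in\mathcal K\cap\mathfrak o$. Append $y$ to the list and adjoin $e^y\in\mathbb F$ to $\Bbbk$. The Taylor series of $e^\epsilon$ lies in $\mathcal K$, so $t\in\mathcal K$.

In both cases (B.1) gives $\psi(z)\in\mathcal K$, except possibly for softplus. There, if $g\ne1$, then $t$ is negligible and $\log(1+t)$ is a power series in $t$. If $g=1$, append $y'=\log(1+e^y)$ and adjoin it to $\Bbbk$. It lies in $\mathbb F$ because $0<e^y\le1$. Then
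$$\log(1+t)=y'+\log\Bigl(1+\frac{t-e^y}{1+e^y}\Bigr)\in\mathcal K.\qquad∎$$

**Lemma B.2.** There are derivations $\partial,\mathsf d$ of $\Bbbk$ over $\Bbbk_0$ such that, with $D=\partial^2+\mathsf d$,
$$\partial\tau=1,\qquad\mathsf d\tau=0,\qquad\partial e^{y_i}=0,\qquad\mathsf de^{y_i}=e^{y_i}Dy_i\qquad\text{for all }i.$$

*Proof.* Call $i$ *essential* if $y_i\notin\Bbbk_0+\sum_{j<i}\mathbb Qy_j$. If $i$ is not essential, then a positive integer power of $e^{y_i}$ is a Laurent monomial in the earlier $e^{y_j}$, with coefficient in $\operatorname{dcl}(\Bbbk_0)\cap\mathbb F=\Bbbk_0$.

For essential $i$, put $\zeta_i=e^{y_i}$ in an exponential step and $\zeta_i=y_i$ in a logarithmic step. Then $\Bbbk_{<i}$ is algebraic over $\Bbbk_0(\tau,\zeta_j:j<i)$, and $\Bbbk$ is algebraic over $\Bbbk_0(\tau,\zeta)$.

We claim that $\tau$ and the $\zeta_i$ are algebraically independent over $\Bbbk_0$. Every element of $\operatorname{dcl}(\Bbbk_0,\tau)\supseteq\Bbbk$ has the form $h(\tau)$ for a $\Bbbk_0$-definable function $h$. By o-minimality, every $\Bbbk_0$-definable set containing $\tau$ contains an interval around $\tau$. Hence $h(\tau)\mapsto h'(\tau)$ is a well-defined derivation. It satisfies $(e^y)'=y'e^y$, and its constant field is $\operatorname{dcl}(\Bbbk_0)$. The essential $y_i$ lie in $\mathbb F$, so they remain $\mathbb Q$-linearly independent modulo these constants. Ax's theorem now proves the claim, which is trivial if no index is essential.

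Let $\partial$ be the derivation with $\partial\tau=1$ and $\partial\zeta_i=0$. Then $\partial e^{y_i}=0$ by induction on $i$, because $e^{y_i}$ either equals $\zeta_i$ or is algebraic over $\Bbbk_0(e^{y_j}:j<i)$.

Set $\mathsf d\tau=0$, and choose the values $\mathsf d\zeta_i\in\Bbbk$ successively so that
$$\frac{\mathsf de^{y_i}}{e^{y_i}}=\partial^2y_i+\mathsf dy_i.\tag{B.2}$$
This is possible because one of $y_i,e^{y_i}$ is $\zeta_i$, and the other lies in $\Bbbk_{<i}$, where $\mathsf d$ is already determined. For inessential $i$, equation (B.2) is a rational linear combination of the earlier equations. ∎

**Lemma B.3.** The derivations $\partial,\mathsf d$ extend to derivations of $\mathcal K$ that commute with infinite sums and vanish on $\Bbbk_0((G_0))$, such that, with $D=\partial^2+\mathsf d$:

1. $\partial g=0$ and $\mathsf dg=g\,D\log g$ for all $g\in G$;
2. $\partial a\preccurlyeq a$ for all $a\in\mathcal K$;
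3. $D$ maps negligible elements to negligible elements.

*Proof.* Let $\partial$ act on coefficients, which gives item 2. Let $\mathsf d_0$ be $\mathsf d$ acting on coefficients. Let $\vartheta_i$ be the derivation that multiplies each term $c_gg$ by the exponent of $g_i$ in $g$. Define
$$\mathsf d=\mathsf d_0+\sum_{i=1}^r\chi_i\vartheta_i,\qquad\chi_i=\Bigl(\partial^2+\mathsf d_0+\sum_{j<i}\chi_j\vartheta_j\Bigr)\log g_i .$$
By Lemma B.1(1), $\vartheta_j\log g_i=0$ for $j\ge i$. Thus $\chi_i=D\log g_i$, which gives item 1 and the formula
$$D\sum_\gamma c_\gamma\gamma=\sum_\gamma\bigl(Dc_\gamma+c_\gamma D\log\gamma\bigr)\gamma.\tag{B.3}$$

We show by induction on $i$ that $D\log g\preccurlyeq(\log g)^2$ for $g\in G_i$. The left side vanishes if $g\in G_0$. Otherwise $|\log g|\ge1$, and we apply (B.3) to $\log g\in\Bbbk((G_{i-1}))$. By induction, each term is $\preccurlyeq(1+\log^2\gamma)\gamma$. For $\gamma\le1$ this is $\preccurlyeq1$. For $\gamma>1$ it is $\preccurlyeq\gamma^2\preccurlyeq(\log g)^2$, because $\gamma$ occurs in $\log g$. This completes the induction.

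If $\gamma<1$, then $(1+\log^2\gamma)\gamma\le\sqrt\gamma$ is negligible. So (B.3) gives item 3. ∎

**Lemma B.4.** Every hidden preactivation $z$ satisfies
$$D\psi(z)-\psi'(z)Dz\in\psi'(z)\,\mathfrak o.$$
For logistic and tanh we also have $\partial\psi(z)\in\psi'(z)\,\mathfrak o$.

*Proof.* Let $E=D\psi(z)-\psi'(z)Dz$, and write $t=ge^ye^\epsilon$ as in Lemma B.1.

First let $\psi$ be softplus with $g=1$, and put $y'=\log(1+e^y)$. Lemmas B.2 and B.3(3) give, modulo $\mathfrak o$,
$$D\log(1+t)\equiv Dy'=\frac{e^yDy}{1+e^y}\equiv\frac{\lambda t\,Dz}{1+t}.$$
Since $B$ is constant, $E\in\mathfrak o$. This suffices, because $\psi'(z)\in[t/2,1]$ is a unit.

In every other case $A(t)$ and $B(t)$ are rational functions of $t$ or power series in a negligible $t$. Both derivations then obey the chain rule for them. Put $\kappa=\partial\epsilon\in\mathfrak o$. Lemmas B.2 and B.3 give
$$\partial t=\kappa t,\qquad Dt=t\,(D\log g+Dy+D\epsilon+\kappa^2)=t\,(\lambda Dz+\kappa^2).$$
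Let a dot denote $t\,d/dt$. For logistic and tanh, $\partial\psi(z)=\kappa\dot A=\kappa\psi'(z)/\lambda$, which is the second claim.

Using (B.1) and the rule $D(aa')=aDa'+a'Da+2\,\partial a\,\partial a'$, we find
$$E=\kappa^2(\ddot A+z\ddot B)+2\kappa\dot B\,\partial z.\tag{B.4}$$
Put $w=t$ if $B$ is constant, and $w=t(1+|z|)$ otherwise. The dotted functions are $O(t)$ on $[0,1]$, and $\partial z\preccurlyeq z$. Hence $E\in w\,\mathfrak o$.

For real $z$ of large modulus, each of the five activations satisfies $|\psi'(z)|\ge cw$. The analytic function $\psi'$ therefore has a finite real zero set $Z$, and there are $c>0$ and $\nu\in\mathbb N$ with
$$|\psi'(z)|\ge c\,w\,\min\bigl(1,\operatorname{dist}(z,Z)\bigr)^\nu .$$
This inequality transfers to $\mathbb T$. It gives $w\preccurlyeq\psi'(z)$, and hence the claim, unless $z-z_*$ is negligible for some $z_*\in Z$.

In that remaining case, $z_*$ is definable over $\beta$, so $z_*\in\Bbbk_0$. We have $g=1$ and $\epsilon=\lambda(z-z_*)$. Thus $\kappa=\lambda\partial z$, and (B.4) reads $E=\psi''(z)(\partial z)^2$. Now $\partial z\preccurlyeq z-z_*$, and analyticity gives $|\psi''(z)(z-z_*)|\le C|\psi'(z)|$ near $z_*$. So $E\preccurlyeq\psi'(z)(z-z_*)$, as required. ∎

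*Proof of Theorem 3.2.* Choose an output coordinate and a segment $\{x_0+\tau v:\tau\in[0,1]\}\subseteq U$ on which that coordinate of $f$ is a polynomial $p(\tau)$ of degree at least two. From now on $\mathcal N_\theta$ denotes this coordinate of the response.

Let $\phi(S)$ be the infimum of the uniform error on the segment, over all $\theta$ with $\sigma_\theta\le S$ on the segment. The function $\phi$ is non-increasing and definable in $\mathbb R_{\exp}$. It suffices to find $j$ such that $\phi(S)\ge S^{-j}$ for all large $S$.

Suppose there is no such $j$. By o-minimality, for each $j$ we have $\phi(S)<S^{-j}$ for all large $S$. Hence $\phi(s)$ is negligible. Since $\mathbb T$ is an elementary extension, there is $\theta\in\mathbb T^d$ with $\sigma_\theta\le s$ and error at most $\phi(s)+e^{-s}$ on the whole segment. Apply the constructions above to this $\theta$. At the input $x=x_0+\tau v$ we have
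$$\mathcal N_\theta(x)-p(\tau)\in\mathcal K\cap\mathfrak o,\qquad\delta_j:=\partial_{b_j}\mathcal N_\theta(x)\in\mathcal O,$$
for the neurons $j$ specified in Definition 3.1. The real numbers $p'(\tau)$ and $p''(\tau)$ are non-zero, because $\tau\notin\operatorname{dcl}(\Bbbk_0)$.

**Logistic and tanh.** Write $\mathcal N_\theta(x)=a_0+\sum_ja_j\psi(z_j)$, summing over the last hidden layer. Then $\delta_j=a_j\psi'(z_j)$. The derivation $\partial$ kills the weights, so Lemma B.4 gives $\partial\mathcal N_\theta(x)\in\sum_j\delta_j\mathfrak o\subseteq\mathfrak o$. But Lemma B.3(2) gives $\partial\mathcal N_\theta(x)\in p'(\tau)+\mathfrak o$. This is a contradiction.

**Softplus, swish and Mish.** The operator $D$ is linear over $\Bbbk_0((G_0))$, which contains the weights. It kills the biases and the coordinates of $x$. By Lemma B.4, every hidden neuron satisfies
$$D\psi(z_j)=\psi'(z_j)(Dz_j+e_j)\qquad\text{with }e_j\in\mathfrak o.$$
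These are exactly the linear equations that propagate perturbations $e_j$ of the biases through the network. Therefore $D\mathcal N_\theta(x)=\sum_j\delta_je_j\in\mathfrak o$. But Lemma B.3(3) gives $D\mathcal N_\theta(x)\in p''(\tau)+\mathfrak o$. This is again a contradiction. ∎

## C Proof of Theorem 3.3

### Idea of proof

Consider the set of inputs at which a network is both accurate and insensitive. These sets and their Hausdorff limits form a definable family of bounded dimension. A limit that contains a generic dataset must contain a ball, and Theorem 3.2 applies on that ball.

We use the following result [11, 14]. Consider a definable family of non-empty compact subsets of $[-1,1]^m$ with $q$ real parameters. Its Hausdorff limits form a definable family with a parameter set of dimension at most $q$. Moreover, a limit of members of dimension less than $m$ has dimension less than $m$.

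*Proof of Theorem 3.3.* **The set $\mathcal D$.** Identify $\mathbb R^m$ with $(-1,1)^m$ by a semialgebraic diffeomorphism. Consider the closures in $[-1,1]^m$ of the non-empty sets
$$X(\theta,e,S)=\{x:\|\mathcal N_\theta(x)-f(x)\|\le e,\ \sigma_\theta(x)\le S\}.$$
This family has $d+2$ parameters. The union of the sets $Y^N$, over its Hausdorff limits $Y$ with empty interior, is definable. Its dimension is at most $d+2+N(m-1)<Nm$. Let $\mathcal D$ be the complement of its closure. This set is open, dense and conull.

**The inequality on the data.** Fix a dataset as in the theorem. Put $r_i=\mathcal N_\theta(x_i)-f(x_i)$, $e(\theta)=\max_i\|r_i\|$ and $S(\theta)=\max_i\sigma_\theta(x_i)$. We claim that there is $a>0$ with
$$e(\theta)\ge(2+S(\theta))^{-a}\qquad\text{for all }\theta.\tag{C.1}$$

Otherwise choose $\theta_j$ with $e(\theta_j)<(2+S(\theta_j))^{-j}$, and let $X_j$ be the closure of $X(\theta_j,e(\theta_j),S(\theta_j))$. Along a subsequence, the $X_j$ converge to a set $Y$ and their boundaries converge to a set $Z$ with $\dim Z<m$. The set $Y$ contains the data, so it has interior.

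Choose a closed ball $U\subseteq\operatorname{int}(Y)\setminus Z$. For large $j$ in the subsequence, $U$ meets $X_j$ and misses its boundary. Since $U$ is connected, $U\subseteq X_j$. This contradicts Theorem 3.2 and proves (C.1). In particular,
$$\mathcal L(\theta)\ge\tfrac1n(2+S(\theta))^{-2a}.\tag{C.2}$$

**Item 1.** The gradient of $\ell_i$ with respect to the output bias is $2r_i$. Hence $2\,\partial_{b_j}\mathcal N_\theta(x_i)$ is a submatrix of $\nabla^2\ell_i$, and $S(\theta)\le\max_i\|\nabla^2\ell_i(\theta)\|$. Now apply (C.2).

**Item 2.** Logistic and tanh satisfy $|\psi''|\le2\psi'$. For a neuron $j$ in the last hidden layer, put $\delta_i=\partial_{b_j}\mathcal N_\theta(x_i)$. Then $\|\partial_{b_j}^2\mathcal N_\theta(x_i)\|\le2\|\delta_i\|$, so
$$\partial^2_{b_j}\mathcal L\ge\frac2n\sum_i\bigl(\|\delta_i\|^2-2\|r_i\|\|\delta_i\|\bigr)\ge\frac1n\sum_i\|\delta_i\|^2-4\mathcal L .$$
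If $\mathcal L(\theta)\le1$, this gives $S(\theta)^2\le n\,(\|\nabla^2\mathcal L(\theta)\|+4)$, and (C.2) proves the claim. If $\mathcal L(\theta)>1$, the claim holds for any $c\le1$. ∎
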